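# How Many Features Does Low Inherent Bellman Error Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low inherent Bellman error is a property of an MDP together with a feature map. We ask which MDPs admit such features, and in what dimension. First, we show that every finite-horizon MDP does, in a dimension independent of the number of states. With $A$ actions, horizon $H$ and error $\epsilon$, it suffices to use $\exp((C\sqrt A/\epsilon)^H)$ features. No such statement holds for low-rank dynamics or for linear realizability of all policies. Second, we show that this doubly exponential growth is necessary. For state features the logarithm of the optimal dimension grows at the rate $\Theta(\sqrt A/\epsilon)$ per timestep, and for state-action features we match the top exponent up to a factor of two. Third, without a bound on the number of actions, the optimal dimension at small constant error is a tower of twos of height $H\pm O(1)$. The lower bounds hold against all feature maps, on MDPs where one feature represents the action-value function of every policy exactly. Thus the condition used to analyze value iteration can be non-elementarily more expensive than the one used to analyze policy iteration.

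## 1. Introduction

A linear architecture has low inherent Bellman error (IBE) if the Bellman backup of each of its bounded members is again nearly linear. The condition was introduced to analyze approximate value iteration (Munos, 2005; Munos & Szepesvári, 2008). Zanette et al. (2020) showed that it also permits exploration: their algorithm ELEANOR has regret

$$\widetilde O\Big(\sum_t d_t\sqrt K+\sum_t\sqrt{d_t}\,\mathcal I K\Big) \tag{1}$$

over $K$ episodes, where $d_t$ is the dimension at timestep $t$ and $\mathcal I$ is the IBE. Later work gave offline guarantees (Golowich & Moitra, 2024a) and, for zero IBE, computationally efficient algorithms (Golowich & Moitra, 2024b; Fan, 2026).

These results take the features as given. So does the comparison by Zanette et al. between low IBE, low-rank dynamics (Jin et al., 2020), and the *LSPI conditions*, which ask that every policy have a linear action-value function. Their examples separating low IBE from the LSPI conditions have at most four state-action pairs per timestep, so a change of features removes the separation. We ask what remains when the features may be chosen freely. Adding features need not help, because each new feature creates new functions whose backups must be represented.

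**Constructing closed representations.** For a fixed policy the Bellman operator is affine, and Krylov or Bellman-error bases add one feature per backup (Petrik, 2007; Parr et al., 2007). Chang et al. (2022) learn closed representations for a fixed policy, assuming that a given class contains one. For control, the classical construction is state aggregation, where closure amounts to bisimulation (Ferns et al., 2004; Chen & Jiang, 2019). To our knowledge, the optimal dimension for general linear features has not been studied.

**The dimension required for closure.** We determine the worst-case dimension as follows, for small $\epsilon$ and large $H$.

| Features | Actions | Dimension $d$ needed for IBE at most $\epsilon$ |
|---|---|---|
| State-action | $2\le A<\infty$ | $\ln\ln d=\Theta(H\ln(A/\epsilon))$ |
| State | $2\le A<\infty$ | $(\ln d)^{1/H}=\Theta(\sqrt A/\epsilon)$ |
| State-action | Unbounded | Tower of height $H\pm O(\log^*(1/\epsilon))$ |

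The upper bounds assume only bounded rewards. In this respect they resemble Szemerédi's regularity lemma, which applies to all graphs and also has a tower-type cost (Gowers, 1997). The lower bounds show that Zanette et al.'s separation survives every change of features, in a very strong form.

**Core ideas.** The upper bound replaces the maximum over actions by a polynomial of degree $O(\sqrt A/\epsilon)$ and uses expected monomials as features. Iterated expectations of monomials also underlie the higher rank signatures of Bonnier et al. (2023).

The main work is to show that the resulting blow-up *compounds*, whichever subspaces are chosen. We use a theorem of Schechtman & Tomczak-Jaegermann (2020) to find, in any large feature space, a set of states on which the features act like a lookup table. The preceding timesteps contain a hard instance for every possible location of that set, and we analyze it with the pattern matrix method (Sherstov, 2011). The tower bound uses a separate, explicit construction in which the maximum over actions corrects approximation errors.

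## 2. Notation

An MDP $M$ has horizon $H$, measurable state spaces $\mathcal S_t$, mean rewards $r_t\in[-1,1]$ and transition kernels $p_t$. As in Zanette et al. (2020), action sets may depend on the state and timestep. They have at most $A$ elements. We write $A=\infty$ when there is no such bound, and then assume that maxima over actions exist and are measurable. Put

$$P_tV(s,a)=\mathbb E_{s'\sim p_t(s,a)}V(s'),\qquad \mathcal T_tQ=r_t+P_t\big[\max_{a'}Q(\cdot,a')\big].$$

The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of the supremum norm. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$. The symbols $c,c_1,c_2,C,\epsilon_0$ denote positive absolute constants.

## 3. Linear Frameworks Without a Fixed Feature Map

A *representation* is a sequence of finite-dimensional spaces $\mathcal F_t$ of bounded measurable state-action functions, with $\mathcal F_{H+1}=\{0\}$. A feature map $\phi_t$ is a basis of $\mathcal F_t$, and $d_t=\dim\mathcal F_t$.

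**Definition 1 (Closure Dimension).** The IBE of a representation is

$$\mathcal I=\max_{t\in[H]}\ \sup_{f\in\mathcal F_{t+1},\,\|f\|\le1}\operatorname{dist}(\mathcal T_tf,\mathcal F_t).$$

The *closure dimension* $\dim_\epsilon(M)$ is the least value of $\max_td_t$ over representations with $\mathcal I\le\epsilon$. Its supremum over MDPs is $d_Q(H,A,\epsilon)$.

For *state features*, as in Munos (2005), each $\mathcal F_t$ consists of functions of the state, and $\mathcal T_tV=\max_a(r_t+P_tV)(\cdot,a)$. The corresponding supremum is $d_V(H,A,\epsilon)$. Features are state-action features unless we say otherwise.

Zanette et al. also require the approximant to lie in a ball. This can only increase the error, so our lower bounds apply to their definition. Conversely, suppose $\sum_t\|r_t\|\le1$ and the ball at timestep $t$ has radius $\sum_{u\ge t}\|r_u\|$. Shrinking an approximant into that ball at most doubles its error, so the upper bounds transfer as well.

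**Properties.** We will show that $\dim_\epsilon(M)$ is bounded independently of the state space. Three elementary facts, proved in Appendix A, put this in context. First, the other two frameworks have no such bound.

**Proposition 1 (No Bound for the LSPI Conditions).** *For every $n$ there is an MDP with $H=A=2$ and $\dim_0(M)=1$ in which approximating every $Q_1^\pi$ with error below $1/2$ takes $n$ features. In particular, every low-rank representation has dimension at least $n$.*

Second, state aggregation cannot give a doubly exponential bound. It needs a tower even with one action, where $H$ linear features give zero IBE.

**Proposition 2 (Aggregation Needs a Tower).** *For $0<\epsilon\le1/16$ there is a one-action MDP in which every representation by indicators of a partition with $\mathcal I\le\epsilon$ has $d_1\ge\operatorname{tow}(H)$.*

Third, the features must be allowed to depend on the timestep.

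**Proposition 3 (No Stationary Analogue).** *For every $\gamma\in(0,1)$ there is a one-action discounted MDP in which every finite-dimensional space $\mathcal F$ of bounded functions satisfies $\sup_{f\in\mathcal F,\|f\|\le1}\operatorname{dist}(r+\gamma Pf,\mathcal F)\ge\gamma$.*

## 4. Feature Construction

The only nonlinearity in a backup is the maximum. Its approximate degree governs both our upper and our lower bounds.

**Lemma 1 (Degree of the Maximum).** *Let $A\ge2$ and $0<h\le1/2$. Some polynomial of degree at most $C\sqrt A/h$ is within $h$ of $\max_ax_a$ on $[-1,1]^A$. If $h\le1/20$, every such polynomial has degree at least $c\sqrt A/h$.*

This rate is the one suggested by quantum search and estimation, and the proof in Appendix B uses known tools from that literature. After rescaling, fix $D=O(\sqrt A/\epsilon)$ such that a polynomial of degree $D$ is within $\epsilon$ of the maximum on $[-2,2]^A$. Number the actions in each state $1,\dots,A$, with repetitions if needed.

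**Algorithm 1 (Completion by Moments).**

1. Input: the MDP, and any $d_0\ge0$ initial features per timestep.
2. Let $\mathcal F_H$ be spanned by $r_H$ and the initial features.
3. For $t=H-1,\dots,1$, let $\mathcal F_t$ be spanned by $r_t$, the initial features, and all functions $P_tg$, where $g(s')$ is a monomial of degree at most $D$ in the entries of $\phi_{t+1}(s',1),\dots,\phi_{t+1}(s',A)$.

The procedure uses the transition kernel. It shows that features exist, and is not a method for learning them.

## 5. Main Result: Dimension Upper Bound

**Theorem 1 (Every MDP Has Low-IBE Features).** *Let $0<\epsilon\le1/2$ and $2\le A<\infty$. In every MDP, any $d_0$ features per timestep extend to a representation with $\mathcal I\le\epsilon$ and*

$$\ln d_t\le (C\sqrt A/\epsilon)^{H-t}\,\ln\big(A(d_0+3)\big).$$

*The same holds for state features. In particular, $\ln d_Q$ and $\ln d_V$ are at most $(C\sqrt A/\epsilon)^H$. For arbitrary action sets,*

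$$d_Q(H,\infty,\epsilon)\le\operatorname{tow}\big(H+\log^*(3/\epsilon)\big).$$

Each backup thus raises the dimension to a power of order $\sqrt A/\epsilon$. Algorithm 1 proceeds backward and never plans for earlier timesteps, so one might expect a joint choice of all the spaces to do far better. The next section shows that it cannot.

## 6. Lower Bounds

Call an MDP *flat* if $Q^\pi_t$ does not depend on $\pi$ and has norm at most one. In a flat MDP, the single feature $\phi_t=Q_t^\star$ satisfies the LSPI conditions exactly.

**Theorem 2 (Bounded Action Sets).** *Let $2\le A<\infty$, $0<\epsilon\le\epsilon_0$ and $H\ge10+2\log^*A$. Then*

$$\ln d_Q(H,A,\epsilon)\ge\Big(\frac{c\sqrt A}{\epsilon}\Big)^{H/2-5-\log^*A},\qquad \ln d_V(H,A,\epsilon)\ge\Big(\frac{c\sqrt A}{\epsilon}\Big)^{H-6-\log^*A}.$$

*Both bounds are attained by finite flat MDPs. If $d$ is the closure dimension of such an instance, it has at most $\exp((\ln d)^4)$ states per timestep.*

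For $H\ge20+4\log^*A$, Theorems 1 and 2 give $\ln\ln d_Q=\Theta(H\ln(A/\epsilon))$. For state features they give $(\ln d_V)^{1/H}=\Theta(\sqrt A/\epsilon)$ as $H\to\infty$.

We do not know whether $H/2$ can be replaced by $H$ for state-action features. The power of $A$ in Theorem 1 is nevertheless optimal for them too: Appendix D.4 shows that $\liminf_H(\ln d_Q)^{1/H}\ge A^{1/2-O(\epsilon)}$.

The constant $\epsilon_0$ is very small, and we have not optimized it. For large action sets, which ELEANOR is designed to handle, the constants are explicit.

**Theorem 3 (Unbounded Action Sets).** *For every $H\ge7$ there is a finite, deterministic, flat MDP in which every representation with $\mathcal I\le1/400$ has $d_1\ge\operatorname{tow}(H-7)$.*

**LSPI conditions versus low IBE.** We can now compare the two conditions as properties of the MDP. One feature with zero IBE gives no bound on the dimension needed for the LSPI conditions (Proposition 1). One feature satisfying the LSPI conditions can coexist with a closure dimension of essentially the worst possible order. Hence the polynomial sample complexity known under the LSPI conditions (Weisz et al., 2023) cannot be obtained in general by enlarging the features and invoking (1).

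**Approximation error.** The two terms of (1) trade dimension against error. Even the best tradeoff can be barely sublinear.

**Corollary 1.** *For $H\ge14$ and $K\ge3$ there is a two-action MDP in which every representation with all $d_t\ge1$ satisfies*

$$\sum_td_t\sqrt K+\sum_t\sqrt{d_t}\,\mathcal IK\ \ge\ \frac{cK}{(\ln K)^{2/(H-12)}}.$$

To see this, apply Theorem 2 with $\epsilon$ a small constant times $(\ln K)^{-2/(H-12)}$. Then either $\mathcal I>\epsilon$ or some $d_t\ge K$. The corollary limits what the assumption can certify. It is not a lower bound on regret, since every policy in a flat MDP is optimal.

## 7. Proof Overview

### 7.1 One backup of a lookup table

Suppose the features can take arbitrary bounded values on $k$ states. Consider an earlier state whose $A$ actions each move to a random entry of a list of those states. Its backed-up value is a maximum of averages, which has approximate degree $\Omega(\sqrt A/\epsilon)$. Varying the values and the lists produces a pattern matrix, whose approximate rank is $k^{\Omega(\sqrt A/\epsilon)}$ when $k$ is large.

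### 7.2 Making the blow-up compound

That argument starts from a lookup table but concludes only that the next space is large. The next space need not contain any particular function exactly, and its useful components may have amplitude comparable to $\epsilon$.

We restart the argument from dimension alone. A $k$-dimensional space of functions on quasi-polynomially many states interpolates arbitrary bounded values on some $k^{1/3}$ of them. That set depends on the representation, so our MDP contains all lists of states. The cube root costs a constant factor in $\ln k$, and the backup then gains a factor of order $\sqrt A/\epsilon$.

### 7.3 Correcting errors with the maximum

For the tower, states are sets, and an action selects a set to be the next state. From $n$ approximate membership tests, one average and one maximum test membership in a universe of size $2^{\Omega(n)}$.

Used directly, these tests would lose a constant factor in accuracy at each step. We instead subtract the backups of two functions that have the same greedy policy. The inherited error cancels exactly, so the error stays at most $17\epsilon$ throughout.

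## 8. Conclusion

For any positive tolerance, low IBE excludes no finite-horizon MDP. The content of the assumption lies in the dimension, which is doubly exponential in the horizon for bounded action sets and a tower otherwise. Two questions remain open. One is the factor of two in the top exponent for state-action features. The other is the closure dimension under the distribution-weighted error of Munos & Szepesvári (2008), to which our lower bounds do not apply.

## Appendix A. On the Closure Dimension

**Lemma 2 (Elementary Consequences of Closure).** *Let $\mathcal I\le\epsilon$ and $f\in\mathcal F_{t+1}$.*

*(a) $\operatorname{dist}(r_t,\mathcal F_t)\le\epsilon$.*

*(b) If timestep $t+1$ has one action per state, then $\operatorname{dist}(P_tf,\mathcal F_t)\le\epsilon\|f\|$.*

*(c) If $r_t=0$, then $\operatorname{dist}(\mathcal T_tf,\mathcal F_t)\le\epsilon\|f\|$.*

*For state features, (c) holds as stated, and (a) and (b) hold when timestep $t$ has one action per state.*

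*Proof.* For (a), back up the zero function. For (b), scale to $\|f\|=1$ and write $P_tf=(\mathcal T_tf-\mathcal T_t(-f))/2$. Part (c) follows from positive homogeneity. ∎

*Proof of Proposition 1.* Each of $n$ states moves to itself with reward zero. At timestep 2, action $a\in\{0,1\}$ pays $a$. The features $\phi_2(s,a)=a$ and $\phi_1=1$ have zero IBE.

The functions $Q_1^\pi$ include all of $\{0,1\}^n$. A proper subspace of $\mathbb R^n$ is orthogonal to some $\mu$ with $\|\mu\|_1=1$. The indicator of either $\{\mu>0\}$ or $\{\mu<0\}$ has inner product at least $1/2$ in absolute value with $\mu$. It is therefore at distance at least $1/2$ from the subspace. The last claim follows because every $Q^\pi$ is linear in a low-rank representation. ∎

*Proof of Proposition 2.* Timestep $H$ has two states, with rewards $\pm1$. All other rewards are zero. Given $n\ge2$ states at timestep $t+1$, take a maximal family of distributions on them with pairwise $\ell_1$ distances above $2\epsilon$. Create one state at timestep $t$ for each distribution.

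After dropping one coordinate, the simplex occupies a $2^{-(n-1)}$ fraction of the unit $\ell_1$ ball. It is covered by the balls of radius $2\epsilon$ around the family. So the family has at least $(4\epsilon)^{-(n-1)}\ge2^n$ members.

The partition at timestep $H$ must separate the two states. If the partition at $t+1$ separates all states, then $\mathcal F_{t+1}$ contains all sign functions. Any two states at timestep $t$ then have backups differing by more than $2\epsilon$, and must be separated too. ∎

*Proof of Proposition 3.* Let the states be sequences $x\in\{\pm1\}^{\mathbb N}$, with $r(x)=x_1$ and the left shift as transition. Let $\mathcal I$ be the supremum in the statement. As in Lemma 2, $\operatorname{dist}(r,\mathcal F)\le\mathcal I$ and $\operatorname{dist}(Pf,\mathcal F)\le\mathcal I\|f\|/\gamma$ for $f\in\mathcal F$.

Since $\|br+Pf\|=|b|+\|f\|$, the space $\mathbb Rr+P\mathcal F$ has larger dimension than $\mathcal F$. By the Krein–Krasnoselskii–Milman lemma (Kato, 1966, Chapter IV, §2), any subspace of larger dimension contains a unit vector at distance one from $\mathcal F$. Writing this vector as $br+Pf$ gives $1\le|b|\mathcal I+\|f\|\mathcal I/\gamma\le\mathcal I/\gamma$. ∎

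## Appendix B. Degree of the Maximum

### B.1 Upper bound in Lemma 1

Call a polynomial a *test* if it maps the cube into $[0,1]$. If $T$ is a test, so is $\Pr[\mathrm{Bin}(j,T)\ge\theta j]$, and its degree is at most $j\deg T$. By Hoeffding's inequality, a constant gap between two cases can thus be amplified to error $\delta\le1/2$ at the cost of a factor $O(\ln(1/\delta))$ in degree.

**A threshold test.** Fix $u$ and $0<g\le1$. By Jackson's theorem, the ramp that rises from $1/4$ to $3/4$ on $[u,u+g]$ is within $1/12$ on $[-1,1]$ of a polynomial of degree $O(1/g)$. Amplification gives univariate tests $e_j$ of degree $O(j/g)$, with $e_j(x)\le100^{-j}$ for $x\le u$ and $e_j(x)\ge1-100^{-j}$ for $x\ge u+g$.

The following recursion is a polynomial form of the search procedure of Høyer et al. (2003):

$$w_{1,a}=\frac{e_1(x_a)}A,\qquad W_j=\sum_aw_{j,a},\qquad w_{j+1,a}=(3-4W_j)^2\,e_{j+1}(x_a)\,w_{j,a}.$$

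All $w_{j,a}$ are nonnegative, and $W(3-4W)^2\le1$ on $[0,1]$. Hence each $W_j$ is a test. The degrees obey $D_{j+1}\le3D_j+O(j/g)$, so $D_j=O(3^j/g)$.

Let $J$ be least with $9^{J-1}\ge A$. Then $T=1-\prod_{j\le J}(1-W_j)$ is a test of degree $O(\sqrt A/g)$.

If $\max_ax_a\le u$, then $W_1\le0.01$ and $W_{j+1}\le W_j/2$. Therefore $T\le0.02$.

If some $x_a\ge u+g$, then $\sum_{j\le J}W_j\ge1/4$. Otherwise we would have the contradiction

$$W_J\ge w_{J,a}=\frac{9^{J-1}}A\prod_{j<J}\Big(1-\frac43W_j\Big)^2\prod_{j\le J}e_j(x_a)\ge\Big(1-\frac83\cdot\frac14\Big)0.98>\frac14.$$

Therefore $T\ge1-e^{-1/4}>0.2$. Amplifying gives a test $T_{u,g,\delta}$ of degree $O(\sqrt A\ln(1/\delta)/g)$. It is at most $\delta$ in the first case and at least $1-\delta$ in the second.

**Locating the maximum.** Put $\ell_i=2(2/3)^i$, and let $n$ be least with $2\ell_n\le h$. Start from the interval $[-1,1]$. In round $i=0,\dots,n-1$, the current interval is $[v,v+\ell_i]$. Keep its upper two thirds with probability $T_{v+\ell_i/3,\ \ell_i/3,\ 3^{i-n}}(x)$, and otherwise keep its lower two thirds. Output the left endpoint of the final interval.

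The maximum first leaves the interval in round $i$ with probability at most $3^{i-n}$, and the error is then at most $\ell_i$. So the expected absolute error is at most $\ell_n+\sum_{i<n}3^{i-n}\ell_i\le2\ell_n\le h$. The expected output is a polynomial in $x$ of degree

$$\sum_{i<n}O\big(\sqrt A\,(n-i)/\ell_i\big)=O(\sqrt A/h).\qquad∎$$

### B.2 Lower bound in Lemma 1

We use two classical facts.

- V. A. Markov's coefficient bound: if a univariate polynomial of degree at most $D$ is bounded by one on $[-1,1]$, its $j$th coefficient is at most $D^j/j!$ in absolute value.
- A polynomial within $1/3$ of the OR function on $\{0,1\}^n$ has degree $\Omega(\sqrt n)$ (Nisan & Szegedy, 1994).

Let $p$ have degree $D$ and be within $h$ of the maximum. Put $\Delta=20h\le1$ and $\kappa=D\Delta$. For $x\in[-1,1]^{A-1}$ define

$$q(x)=\frac{p(x,\Delta)-p(x,0)}\Delta.$$

Then $|q|\le1.1$ on the cube, $|q(0)-1|\le0.1$, and $|q(\Delta z)|\le0.1$ for nonzero $z\in\{0,1\}^{A-1}$. Let $q_j$ be the homogeneous part of $q$ of degree $j$. Markov's bound for $\lambda\mapsto q(\lambda z)$ gives $|q_j(\Delta z)|\le1.1\kappa^j/j!$.

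For nonzero $z$ we get $0.8\le|q(\Delta z)-q(0)|\le1.1(e^\kappa-1)$, so $\kappa\ge1/2$. Now let $J=\lceil3\kappa+4\rceil\le13\kappa$. Then

$$\sum_{j>J}|q_j(\Delta z)|\le1.1\cdot2^{-J}e^{2\kappa}\le0.1.$$

Thus $1-\sum_{j\le J}q_j(\Delta z)$ is within $0.2$ of OR. It follows that $\kappa=\Omega(\sqrt{A-1})$, and hence $D=\Omega(\sqrt A/h)$. ∎

## Appendix C. Dimension Upper Bound

*Proof of Theorem 1.* Let $p$ be the polynomial of degree $D$ fixed in Section 4, and let $f\in\mathcal F_{t+1}$ have norm at most one. The function $s'\mapsto p(f(s',1),\dots,f(s',A))$ is within $\epsilon$ of $\max_af(s',a)$. It is also a linear combination of the monomials in Algorithm 1. Applying $P_t$ and adding $r_t$ shows that $\mathcal I\le\epsilon$.

For state features, let $\mathcal F_H$ be spanned by the initial features and $\max_ar_H$. For $t<H$, use the initial features and all monomials of degree at most $D$ in the $A(d_{t+1}+1)$ numbers $r_t(s,a)$ and $P_t\phi_{t+1}(s,a)$. Since $\|r_t+P_tf\|\le2$, the same polynomial gives $\mathcal I\le\epsilon$.

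In both cases $d_H\le d_0+1$ and $d_t\le d_0+1+(A(d_{t+1}+2))^D$. Put $y_t=A(d_t+2)$ and $\beta=A(d_0+3)$, so that $y_H\le\beta$. If $y_{t+1}\le Z$ and $Z\ge\beta$, then

$$y_t\le\beta+AZ^D\le\beta Z^D\le Z^{D+1}.$$

Hence $\ln y_t\le(D+1)^{H-t}\ln\beta$.

For arbitrary action sets, take an $\epsilon$-net of the unit ball of $\mathcal F_{t+1}$ with at most $(3/\epsilon)^{d_{t+1}}$ elements. Let their backups span $\mathcal F_t$. Since $\mathcal T_t$ is nonexpansive, $\mathcal I\le\epsilon$.

With $L=\log_2(3/\epsilon)\ge2$, we have $d_t\le e_t$, where $e_H=1$ and $e_t=2^{Le_{t+1}}$. Finally, $2Le_H\le3/\epsilon$ and $2Le_t\le2^{2Le_{t+1}}$, which gives the tower bound. ∎

## Appendix D. Lower Bound for Bounded Action Sets

### D.1 Large spaces contain lookup tables

We use the following theorem of Schechtman & Tomczak-Jaegermann (2020). For every $\eta>0$ there is $c(\eta)>0$ such that every $k$-dimensional subspace of $\ell_\infty^n$ contains a subspace at Banach–Mazur distance at most $1+\eta$ from $\ell_\infty^m$, where $m=\lfloor c(\eta)\sqrt k/(\ln n\ln\ln n)\rfloor$. We need it only for large $k$.

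**Lemma 3 (Interpolation).** *Let $k$ be sufficiently large, and let $F\subseteq\mathbb R^X$ be a subspace with $\dim F\ge k$ and $\ln|X|\le(\ln k)^4$. There is $I\subseteq X$ with $|I|\ge k^{1/3}$ such that every function $I\to[-1/2,1/2]$ extends to some $f\in F$ with $\|f\|\le1$.*

*Proof.* Take $\eta=1/3$. We obtain $m\ge k^{1/3}$ functions $g_j\in F$ such that, for all $\theta$,

$$\tfrac34\|\theta\|_\infty\le\Big\|\sum_j\theta_jg_j\Big\|\le\|\theta\|_\infty.$$

The right inequality gives $\sum_j|g_j(x)|\le1$ for every $x$. The left one gives points $x_j$ with $|g_j(x_j)|\ge3/4$, and these points are therefore distinct.

The matrix $G_{ij}=g_j(x_i)$ has absolute off-diagonal row sums at most $1/4$. So $\|G\theta\|_\infty\ge\|\theta\|_\infty/2$. Given values $w$ on $I=\{x_j\}$, take $\theta=G^{-1}w$ and $f=\sum_j\theta_jg_j$. ∎

### D.2 One step of amplification

**Lemma 4 (Amplification).** *There are absolute constants $N_0$ and $c_2>0$ with the following property. Let $B\ge2$ and $N\ge N_0$ be integers with $B,N\le k^{1/50}$. Let $F\subseteq\mathbb R^X$ have dimension at least $k$, with $\ln|X|\le(\ln k)^4$. Put $m=BN^2$, $Y=X^{B\times m}$, and*

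$$\mathcal Gf(y)=\max_{a\le B}\frac1m\sum_{i\le m}f(y_{ai}).$$

*If a subspace $F'\subseteq\mathbb R^Y$ satisfies $\operatorname{dist}(\mathcal Gf,F')\le\|f\|/(4N)$ for all $f\in F$, then $\dim F'\ge k^{c_2\sqrt BN}$.*

*Proof.* Put $h=1/N$ and $L=Bm\le k^{0.08}$. On $\{\pm1\}^L$, define $g(z)=\max_a\frac1m\sum_iz_{ai}$.

**A dual polynomial.** Given $x\in[-1,1]^B$, draw independent signs $z_{ai}$ with means $x_a$. Bounding the largest deviation of an average by the Euclidean norm of all deviations gives

$$|\mathbb Eg(z)-\max_ax_a|\le\sqrt{B/m}=h.$$

If a multilinear polynomial $p$ is within $h$ of $g$, then $x\mapsto\mathbb Ep(z)$ has no larger degree and is within $2h$ of the maximum. By Lemma 1, the degree of $p$ is at least $D:=c_1\sqrt BN$.

Linear programming duality now gives $\psi:\{\pm1\}^L\to\mathbb R$ such that, under the uniform distribution,

$$\mathbb E|\psi|=1,\qquad\mathbb E[\psi g]\ge h,\qquad\widehat\psi(S)=0\ \text{ for }|S|<D.$$

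In particular, all Fourier coefficients satisfy $|\widehat\psi(S)|\le1$.

**A low-rank matrix.** Let $I$ be the set from Lemma 3, and put $q=\lceil k^{1/5}\rceil$. Then $q\ge L^2$, and $Lq\le|I|$ when $N_0$ is large. Choose disjoint blocks $I_1,\dots,I_L\subseteq I$ of size $q$.

Index rows by sign functions $w$ on the union of the blocks. Index columns by $y\in I_1\times\dots\times I_L\subseteq Y$, and write $w_y=(w(y_1),\dots,w(y_L))$.

Each $w/2$ extends to some $f_w\in F$ of norm at most one, and $2\mathcal Gf_w(y)=g(w_y)$. The hypothesis therefore gives a matrix $\widetilde G$ of rank $r\le\dim F'$ with

$$|\widetilde G(w,y)-g(w_y)|\le h/2\quad\text{for all }w,y.$$

**Bounding its rank.** We follow the pattern matrix method of Sherstov (2011). Put $\Psi(w,y)=\psi(w_y)$. For uniform $w$ and $y$, the vector $w_y$ is uniform. Hence $\mathbb E[\Psi\widetilde G]\ge h/2$. Since the blocks are disjoint,

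$$\mathbb E_w[\Psi(w,y)\Psi(w,y')]=\sum_S\widehat\psi(S)^2\,\mathbf 1\{y_S=y'_S\}.$$

This kernel is symmetric and nonnegative. Its average over $y'$ is

$$\sum_S\widehat\psi(S)^2q^{-|S|}\le\sum_{j\ge D}(L/q)^j\le2q^{-D/2}.$$

Divide $\Psi$ and $\widetilde G$ by the square root of their number of entries. The row-sum bound gives $\|\Psi\|_{\rm op}^2\le2q^{-D/2}$, and $\|\widetilde G\|_{\rm F}\le2$. By trace duality,

$$h/2\le\|\Psi\|_{\rm op}\sqrt r\,\|\widetilde G\|_{\rm F}.$$

Thus $r\ge q^{D/2}/(32N^2)\ge k^{D/10-1}\ge k^{D/20}$ when $N_0$ is large. Take $c_2=c_1/20$. ∎

### D.3 Construction and proof of Theorem 2

We build the MDP backward from timestep $H$. The construction does not depend on the representation. Throughout, consider any representation with $\mathcal I\le\epsilon$.

**Gadgets.** A gadget from $Y$ to $X$ is specified by distributions $\mu_{y,a}$ on $X$, with at most $A$ choices of $a$ for each $y\in Y$. All its rewards are zero. Write $\mathcal Gf(y)=\max_a\mathbb E_{\mu_{y,a}}f$.

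For state features, a gadget occupies one timestep, in which action $a$ at $y$ moves according to $\mu_{y,a}$. For state-action features, we precede that timestep by one in which $y$ has a single action and moves to a copy of itself. In this second case $X$ and $Y$ both have one action per state.

In both cases, then, the feature spaces at the two ends are spaces $F\subseteq\mathbb R^X$ and $F'\subseteq\mathbb R^Y$. One or two applications of Lemma 2(c) give

$$\operatorname{dist}(\mathcal Gf,F')\le\big(\epsilon+\epsilon(1+\epsilon)\big)\|f\|\le3\epsilon\|f\|\qquad(f\in F). \tag{2}$$

**The seed.** Put $n=\lfloor1/(8\sqrt\epsilon)\rfloor$, $X_0=\{1/n,\dots,(n-1)/n\}$ and $Z=X_0\cup\{*\}$. Let $u(x)=x$ on $X_0$ and $u(*)=0$, and let $v$ be the indicator of $*$.

In the last three timesteps, the state stays fixed in $Z$ and has one action. The rewards are

$$r_{H-2}=-u-v,\qquad r_{H-1}=v,\qquad r_H=u.$$

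They sum to zero and there are no other rewards, so the MDP is flat.

By Lemma 2(a,b), $u$ is within $5\epsilon$ of $\mathcal F_{H-2}$ and $v$ is within $3\epsilon$, since all approximants involved have norm at most two. For $b\in[0,1]$, the function $u+bv$ is thus within $8\epsilon$ of an element of norm at most two.

Prepend a gadget from $X_0$ to $Z$ in which $x$ can move to $x$ or to $*$. By (2), the function $m_b(x)=\max(x,b)$ is within $14\epsilon$ of the feature space on $X_0$. For $x,b\in X_0$,

$$n\big(m_{b+1/n}-2m_b+m_{b-1/n}\big)(x)=\mathbf 1\{x=b\}.$$

So this space contains the rows of a matrix whose entries are within $56n\epsilon<1/n$ of those of the identity. That matrix is invertible by diagonal dominance. The space therefore has dimension $k_0:=n-1=|X_0|$, and $k_0\ge\epsilon^{-1/3}$ for small $\epsilon_0$.

**The induction.** Given $X_j$ and $k_j$, define

$$B_j=\min\{A,\lfloor k_j^{1/50}\rfloor\},\qquad N_j=\min\{\lfloor1/(12\epsilon)\rfloor,\lfloor k_j^{1/50}\rfloor\},\qquad k_{j+1}=k_j^{\,c_2\sqrt{B_j}N_j}.$$

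Let $X_{j+1}=X_j^{B_j\times B_jN_j^2}$. Prepend the gadget from $X_{j+1}$ to $X_j$ in which action $a$ at $y$ moves to a uniformly random entry of row $a$ of $y$.

Choose $\epsilon_0$ so small that, for $j=0$, we have $k_j\ge2^{100}$ and $N_j$ is at least $20/c_2$, $c_2^{-2}$ and the threshold in Lemma 4. These inequalities persist, because they imply $k_{j+1}\ge k_j^{20}$.

We claim that the feature space on $X_j$ has dimension at least $k_j$, and that $\ln|X_j|\le(\ln k_j)^4$. Both statements hold for $j=0$. Since $3\epsilon\le1/(4N_j)$, inequality (2) and Lemma 4 carry the first to $j+1$. For the second,

$$\ln|X_{j+1}|=B_j^2N_j^2\ln|X_j|\le\big(c_2\sqrt{B_j}N_j\big)^4(\ln k_j)^4=(\ln k_{j+1})^4.$$

**Growth.** We have $k_2\ge k_0^{400}\ge\epsilon^{-133}$. Hence $N_j=\lfloor1/(12\epsilon)\rfloor$ for $j\ge2$.

Put $a_j=k_j^{1/100}\ge2$. While $B_j<A$, we have $\sqrt{B_j}\ge a_j/2$, and so $a_{j+1}\ge a_j^{10a_j}\ge2^{a_j}$. Hence $B_j=A$ for $j\ge\log^*A$. For $J\ge2+\log^*A$ it follows that

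$$\ln k_J\ge\Big(\frac{c_2\sqrt A}{24\epsilon}\Big)^{J-2-\log^*A}.$$

For state features the horizon is $J+4$. For state-action features it is $2J+5$, so we take $J=\lfloor(H-5)/2\rfloor\ge H/2-3$ and prepend an idle timestep if needed. This gives the two bounds. No timestep has more than $|X_J|\le\exp((\ln k_J)^4)$ states. ∎

### D.4 The power of $A$ for state-action features

Let $p\ge1$ be an integer with $p\epsilon\le\epsilon_0$. A gadget with up to $A^p$ choices can be implemented by one single-action timestep followed by $p$ timesteps, each selecting one digit of the choice. Lemma 2(c) gives (2) with the factor $(1+\epsilon)^{p+1}-1\le3p\epsilon$.

The proof in D.3 therefore applies with $(A^p,p\epsilon)$ in place of $(A,\epsilon)$, at $p+1$ timesteps per gadget. We may assume $\epsilon_0\le c_2/24$, so

$$\liminf_{H\to\infty}(\ln d_Q)^{1/H}\ge\Big(\frac{c_2A^{p/2}}{24p\epsilon}\Big)^{1/(p+1)}\ge A^{\frac12-\frac1{2(p+1)}}.$$

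Taking $p=\lfloor\epsilon_0/\epsilon\rfloor$ gives $A^{1/2-O(\epsilon)}$.

## Appendix E. Lower Bound for Unbounded Action Sets

### E.1 Set systems

A *design* on an $n$-element set is a family of subsets of a common size $w\ge1$, any two of which share at most $w/2$ elements (cf. Nisan & Wigderson, 1994). All pairs form a design of size $\binom n2$.

For $w=\lfloor n/16\rfloor\ge1$, a random $w$-set meets a fixed one in more than $w/2$ elements with probability at most $2^w(w/n)^{w/2}\le2^{-w}$. Greedy selection therefore gives a design of size at least $2^w$.

Let $U_{H-5}=\{1,2,3,4\}$, and let $U_{t-1}$ be a largest design on $U_t$. The sizes $n_j=|U_{H-5-j}|$ are at least $4,6,15,105,5460$ for $j=0,\dots,4$. Note that $5460\ge128\operatorname{tow}(3)$. For an integer $T\ge1$, the bound $n_j\ge128T$ implies $n_{j+1}\ge2^{8T}\ge128\cdot2^T$. Thus $n_j\ge\operatorname{tow}(j-1)$ for all $j\ge1$, and

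$$|U_1|\ge\operatorname{tow}(H-7).$$

### E.2 Rewards and dynamics

For $2\le t\le H-4$, the states are the subsets $S\subseteq U_{t-1}$ and two further states, *debt* and *sink*. For $i\in U_{t-1}$ define

$$\chi_i(S)=\mathbf 1\{i\in S\},\qquad\chi_i(\text{debt})=-1,\qquad\chi_i(\text{sink})=0.$$

- **Timestep 1.** There is one state. For each $S\subseteq U_1$ it has an action that pays zero and leads to $S$.
- **Timesteps $2\le t\le H-5$.** State $S$ has an action for each $\sigma\in U_{t-1}\setminus S$, which pays zero and leads to the state $\sigma\subseteq U_t$. It also has the action *quit*, which pays $1$ and leads to debt. Debt pays $-1$, sink pays zero, and both lead to sink.
- **Timesteps $H-4,\dots,H$.** There is one action and the state stays fixed. At timestep $H-4$, a set $S$ pays $-|S|/4$ and the other two states pay zero. At timestep $H-4+i$, for $i=1,\dots,4$, the reward is $\chi_i/4$.

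At timesteps $2,\dots,H-4$, every policy has value $-1$ at debt and zero elsewhere. It follows that the MDP is flat.

### E.3 Proof of Theorem 3

Let $\mathcal I\le\epsilon=1/400$. We prove by backward induction that

$$\operatorname{dist}(P_t\chi_i,\mathcal F_t)\le17\epsilon\qquad\text{for all }t\le H-5,\ i\in U_t. \tag{3}$$

**Base case.** By Lemma 2(a), $\chi_i/4$ is within $\epsilon$ of $\mathcal F_{H-4+i}$. At most five applications of Lemma 2(b) carry it to timestep $H-5$. Each adds at most $\epsilon/2$, since the approximants have norm at most $1/2$. Multiplying by four gives error at most $14\epsilon$.

**Inductive step.** Assume (3) at some $t\ge2$, with approximants $Q_i\in\mathcal F_t$. Choose $R\in\mathcal F_t$ with $\|R-r_t\|\le\epsilon$. Fix $\sigma\in U_{t-1}$. For $b\in\{13/8,15/8\}$, put

$$Q^b=\frac1{|\sigma|}\sum_{i\in\sigma}Q_i+bR\in\mathcal F_t.$$

Up to an error of at most $19\epsilon<1/16$, this function takes the following values.

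| Action $\sigma$ | Action $\sigma'\ne\sigma$ | Quit | At debt | At sink |
|---|---|---|---|---|
| $1$ | in $[0,1/2]$ | $b-1\in\{5/8,7/8\}$ | $-b$ | $0$ |

In particular, $\|Q^b\|\le2$. For both values of $b$, the greedy action at $S$ is $\sigma$ if $\sigma\notin S$, and quit if $\sigma\in S$. So the two functions have the same greedy policy $\pi$, and $r_t(s,\pi(s))=\chi_\sigma(s)$ at every state, including debt and sink. The terms $Q_i$ now cancel:

$$8\Big[\mathcal T_{t-1}\big(\tfrac12Q^{15/8}\big)-\mathcal T_{t-1}\big(\tfrac12Q^{13/8}\big)\Big]=P_{t-1}\big[R(\cdot,\pi(\cdot))\big].$$

The left side is within $16\epsilon$ of $\mathcal F_{t-1}$. The right side is within $\epsilon$ of $P_{t-1}\chi_\sigma$. This proves (3) at $t-1$.

**Linear independence.** Let $Q_i\in\mathcal F_1$, for $i\in U_1$, be the approximants given by (3). Suppose $\sum_i\theta_iQ_i=0$. Evaluate this sum at the actions leading to $S=\{i:\theta_i>0\}$ and to its complement, and subtract. We obtain

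$$0\ge(1-34\epsilon)\|\theta\|_1,$$

so $\theta=0$. Therefore $d_1\ge|U_1|\ge\operatorname{tow}(H-7)$. ∎
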